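\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\err}{\operatorname{err}}
\newcommand{\res}{\mathord{\upharpoonright}}

\begin{document}

\title{Weak learnability versus VC dimension: a class of dimension one on which no learner beats a coin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pestov proved that, under Martin's Axiom, every class of Borel sets of finite VC dimension is PAC learnable, and asked how much of this holds in ZFC. We show that even the weakest form of the conclusion can fail, and in the smallest possible dimension. It is consistent with ZFC that some class of $F_\sigma$ subsets of the Cantor space has VC dimension one, and yet no learner can guarantee any advantage over coin tossing with any positive confidence. The learner may be improper and non-measurable, its sample size may depend on the target, and it may put a bounded number of arbitrary yes-or-no questions to an all-knowing teacher. The proof introduces a forcing in which one random sample can be planted in $\aleph_2$ otherwise independent concepts without raising the VC dimension.
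\end{abstract}

\section{Introduction}

Statistical learning theory is built around the following equivalence \cite{VC,BEHW}.

\begin{theorem}\label{th:fund}
A concept class satisfying a suitable measurability hypothesis is distribution-free PAC learnable if and only if its VC dimension is finite.
\end{theorem}
\smallskip

The hypothesis concerns the class as a whole, and it may fail even if every concept is a Borel set. Recent analyses of it can be found in \cite{KW,gupta}.

Under the Continuum Hypothesis (CH), Durst and Dudley \cite{DD} found a class of VC dimension one without uniform convergence. Blumer {\em et al.} \cite{BEHW} modified it so that a consistent rule fails to learn; see also \cite{BD}. Campos, Fernandes and Rodrigues \cite{CFR} have recently obtained a failing consistent rule in ZFC alone, noting that their construction does not exclude a successful rule for the same class.

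These examples defeat a particular learner. Pestov \cite{pestov} showed that under Martin's Axiom (MA), in particular under CH, a better learner always exists. For a class of Borel sets of finite VC dimension, it suffices to order the concepts in a shortest transfinite sequence and return the first one that fits the sample. He asked how far this can be carried in ZFC.

One might hope to dispense with the axiom by asking less of the learner. It could be allowed hypotheses outside the class, an error just below $1/2$, a small confidence, or a finite list of candidate answers. For well-behaved classes, none of these concessions changes what is learnable. Our main result says that all of them together are insufficient.

\begin{theorem}\label{th:main}
If ZFC is consistent, then so is ZFC together with $2^{\aleph_0}=\aleph_2$ and the following statement.

There is a class $\mathscr C$ of $F_\sigma$ subsets of the Cantor space $\Omega$, of VC dimension one, such that for every list rule $\mathcal L$ some $C\in\mathscr C$ has this property. For all $n\geq1$ and $\gamma>0$ there is a Borel probability measure $\mu$ on $\Omega$ for which the set
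\begin{equation}\label{eq:success}
\{\sigma\in\Omega^n\colon \exists h\in\mathcal L(\sigma_C)\ \ \err_{C,\mu}(h)<\tfrac12-\gamma\}
\end{equation}
has inner $\mu^{\otimes n}$-measure at most $\gamma$.
\end{theorem}
\smallskip

A list rule assigns to each labelled $n$-sample a list of $k_n$ hypotheses, with no restriction on the finite numbers $k_n$ and no measurability requirement. This covers a learner who asks $q_n$ adaptive yes-or-no questions about $C$ and $\mu$, such as membership queries: list its $2^{q_n}$ possible outputs.

The parameters are extremal. A class of dimension zero has only one concept, the constant hypothesis $1/2$ always has error $1/2$, and $2^{\aleph_0}=\aleph_1$ is excluded by Pestov's theorem.

Here is the idea. The class consists of $\aleph_2$ sparse random sets whose intersections are arranged like those of the branches of a tree, which keeps the dimension at one. Every real of the model is a Borel function of countably many of these sets. A sample chosen in the ground model can be planted in a concept so as to look typical for it. The learner's answer to this sample depends on countably many concepts. The same sample can then be planted in one more concept, whose remaining part is independent of the answer.

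After fixing the setting, we describe the concepts and prove two estimates on planted samples. We then construct the model. Creatures and the technique of halving are due to Ros{\l}anowski and Shelah \cite{RS1}. The closest precedent for our forcing is their solution of von Weizs\"acker's problem \cite{RS2}, which combines random forcing with small prescribed parts of a generic function. We need to add many generic objects at once and to control their intersections. To this end we separate the prescribed parts into a countably closed forcing, similar to the usual one for adding a Kurepa tree \cite{jech}, and prove that the remaining part is ccc.

\section{The setting}

The {\em domain} $\Omega$ is a standard Borel space, and a {\em concept class} is a family of Borel subsets of $\Omega$. Its {\em VC dimension} is the supremum of the sizes of finite sets on which it realizes all labellings. For $\sigma\in\Omega^n$ and a concept $C$, let $\sigma_C\in(\Omega\times\{0,1\})^n$ be the sample $\sigma$ labelled by the indicator $\chi_C$.

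A {\em hypothesis} is any function $h\colon\Omega\to[0,1]$, understood as the probability of predicting the label $1$. Its {\em error} is the upper integral
\[\err_{C,\mu}(h)=\inf\{\mu(g)\colon g\mbox{ Borel},\ g\geq|h-\chi_C|\},\]
where $\mu(g)=\int g\,d\mu$. If $h$ is the indicator of a measurable set $D$, this equals $\mu(C\bigtriangleup D)$.

A {\em list rule} $\mathcal L$ consists of integers $k_n\geq1$ and, for each $n$, an arbitrary map from $(\Omega\times\{0,1\})^n$ to $k_n$-tuples of hypotheses. The learning rules of \cite{pestov} are those for which $k_n=1$, the output is a concept, and the error is a measurable function of $\sigma$. For such a rule the set (\ref{eq:success}) is measurable, and Theorem \ref{th:main} bounds an ordinary probability.

\begin{remark}
For general rules, confidence has to be understood as inner measure. Indeed, let $\Omega$ be the Cantor space, split $\Omega^n$ into countably many Bernstein sets, and return the $i$-th clopen set on the $i$-th piece. For every concept and every non-atomic $\mu$, this rule achieves any prescribed accuracy on a set of outer measure one, without looking at the labels.
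\end{remark}

We use standard facts about forcing and the $\Delta$-system lemma as in \cite{jech}. Stronger conditions are smaller. We write $\subseteq^*$ and $=^*$ for inclusion and equality up to finite sets.

\section{Tree-like classes and planted samples}

Define, by recursion on $m\geq0$,
\begin{align*}
w_m&=2^{m+1}\prod_{i<m}|K_i|^{b_i},&
W_m&=2^{(m+1)(w_m^2+1)},\\
H_m&=(W_m)^m,& b_m&=2^{H_m+2},\\
N_m&=4(m+1)b_m^3w_m^8,& |K_m|&=2^{m+1}N_m^2,
\end{align*}
where the $K_m$ are pairwise disjoint finite alphabets. Put
\[\delta_m=w_m^{-3},\qquad \epsilon_j=\sum_{m\geq j}b_m^2/N_m.\]
Then $\epsilon_j\to0$ and $\sum_{m\geq\ell}\delta_m\leq2\delta_\ell$.

Our domain is $\Omega=\prod_mK_m$, and $\nu$ is the product of the uniform measures. Let $M_m$ be the finite set of multisets of $N_m$ letters from $K_m$, and let $Y=\prod_mM_m$. To each $f\in Y$ we associate the concept
\[C_f=\{z\in\Omega\colon z(m)\in f(m)\mbox{ for all large }m\}.\]
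It is an $F_\sigma$ set, and $\nu(C_f)=0$.

Let $\nu_f^j$ be the product measure on $\Omega$ whose $m$-th factor is uniform on $K_m$ for $m<j$, and is the empirical measure of $f(m)$ for $m\geq j$. Then $\nu_f^j(C_f)=1$. The measures in Theorem \ref{th:main} will be of the form
\[\mu_f^j=\tfrac12(\nu+\nu_f^j).\]
Let $P_f^j$ be the law of an example drawn from $\mu_f^j$ and labelled by $C_f$. Its label is a fair coin, positive examples have law $\nu_f^j$, and negative examples have law $\nu$.

Call a family of sets $(A_t)$ {\em tree-like} if, for all $t,t',t''$, the sets $A_t\cap A_{t'}$ and $A_t\cap A_{t''}$ are comparable under $\subseteq^*$. Only triples of distinct indices need checking. Write $\bar f$ for the set of all letters occurring in $f$.

\begin{lemma}\label{l:vc}
If $(\bar f_t)$ is tree-like, then the class $\{C_{f_t}\}$ has VC dimension at most one.
\end{lemma}

\begin{IEEEproof}
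A point belongs to $C_f$ exactly when its range is almost contained in $\bar f$. Suppose $\{z,z'\}$ is shattered. Choose $t,t',t''$ whose concepts have traces $\{z,z'\}$, $\{z\}$, $\{z'\}$. Then $\bar f_t\cap\bar f_{t'}$ almost contains the range of $z$ but not that of $z'$, and the opposite holds for $\bar f_t\cap\bar f_{t''}$. So these two sets are incomparable.
\end{IEEEproof}

The class will be given by a point $F=(F_t)_{t<\kappa}$ of $X=Y^\kappa$, where $\kappa$ is the $\omega_2$ of the ground model. A {\em Baire} set, or map, on $X$ is one given by a Borel set, or map, on $Y^J$ for some countable $J\subseteq\kappa$. We then say that it {\em depends on} $J$.

A {\em position at level $m$} is a family $y=(y(t))_{t<\kappa}$ of words over $K_m$ of total length $|y|\leq b_m$. Appending the letter $u$ to the word $y(t)$ gives $y+(t,u)$. Erasing all words indexed outside $J$ gives $y\res J$, and $y$ {\em lives on} $J$ if $y=y\res J$.

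A {\em plan} is a sequence $x=(x_m)$ with one position at each level. It determines a probability measure $\rho_x$ on the Baire sets of $X$. Independently for all $t$ and $m$, complete the word $x_m(t)$ to length $N_m$ by independent uniform letters, and let $F_t(m)$ be the resulting multiset.

Let $x|_\ell a$ be the plan equal to $x$ below level $\ell$ and to $a$ from level $\ell$ on. Let $x^{\geq\ell}$ be $x$ with the positions below level $\ell$ made empty. Random words begin as prescribed by $x$ at all levels below $\ell$ with probability at least $1/w_\ell$. Hence
\begin{equation}\label{eq:dom}
\rho_x\leq w_\ell\,\rho_{x^{\geq\ell}}.
\end{equation}

The next lemma says that a sample may be drawn before the concept.

\begin{lemma}\label{l:plant}
Fix $t<\kappa$, $n\leq b_j/4$, and a plan $a$ with $|a_m|\leq b_m/4$ for all $m$. For a labelled $n$-sample $S$, form the plan $a^S$ by appending to $a_m(t)$, for every $m\geq j$, the $m$-th letters of the positive examples of $S$, in order. Let $Q$ be the law of $n$ independent points from $\nu$ with independent fair labels. Then the probabilities of any event under the following two laws of $(F,S)$ differ by at most $\epsilon_j$:
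\begin{enumerate}
\item $F\sim\rho_a$, and then $S\sim(P_{F_t}^j)^{\otimes n}$;
\item $S\sim Q$, and then $F\sim\rho_{a^S}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Generate the first law by drawing the labels first. For each positive example and each $m\geq j$, choose a uniform place in the completed word for $F_t(m)$ and read the letter there. Except with probability
\[\sum_{m\geq j}n(b_m/4+n)/N_m\leq\epsilon_j,\]
at every level these places are distinct and lie beyond $a_m(t)$. Given the labels and such places, the letters read are independent and uniform, as are the other unprescribed letters. This is the second law, conditioned on the same labels.
\end{IEEEproof}

On the other hand, knowing the plan is of no help in separating positive from negative examples.

\begin{lemma}\label{l:blind}
For every plan $x$, all $t,j$, and every Borel function $h\colon\Omega\to[0,1]$,
\[\int\bigl(\nu_{F_t}^j(h)-\nu(h)\bigr)^2\,d\rho_x(F)\leq\epsilon_j.\]
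\end{lemma}

\begin{IEEEproof}
The integral is the mean of $(h(z)-\nu(h))(h(z')-\nu(h))$, where $z,z'$ are drawn independently from $\nu^j_{F_t}$ given $F$. Generate them by choosing places as above. Except with probability $\sum_{m\geq j}(2b_m+1)/N_m\leq\epsilon_j$, the two places are distinct and lie beyond $x_m(t)$ at every level $m\geq j$. In that case $(z,z')$ has law $\nu\otimes\nu$ and contributes zero. In the remaining case the product is at most one.
\end{IEEEproof}

\begin{remark}\label{r:major}
Arbitrary hypotheses reduce to Borel ones as follows. By the Vitali--Carath\'eodory theorem, each hypothesis $h$ has a {\em majorant} $\tilde h\geq h$ such that $\nu(\tilde h)$ is the upper $\nu$-integral of $h$ and
\[\tilde h=\inf_i\sup_{i'} g_{ii'},\qquad g_{ii'}\colon\Omega\to[0,1]\mbox{ continuous}.\]
The code $(g_{ii'})$ is a point of a Polish space, and evaluation is jointly Borel.

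A Borel function $g\geq|h-\chi_{C_f}|$ satisfies $g\geq h$ off the $\nu$-null set $C_f$, and $g\geq1-\tilde h$ on $C_f$. Thus $2\mu_f^j(g)\geq\nu(\tilde h)+1-\nu_f^j(\tilde h)$. So if $h$ has error less than $\frac12-\gamma$ for $C_f$ and $\mu_f^j$, then
\begin{equation}\label{eq:adv}
\nu_f^j(\tilde h)-\nu(\tilde h)>2\gamma.
\end{equation}
\end{remark}

\section{Non-learnability in a generic extension}

We start from a model $V$ of ZFC+CH and force twice. The first forcing, $\mathbb S$, selects larger and larger plans, up to finitely many levels. The second, $\mathbb B$, adds a point $F\in X$.

\subsection*{The forcing $\mathbb S$}

Write $y\sqsupseteq a$ if the position $y$ arises from $a$ by finitely many steps, each appending a {\em fresh} letter, that is, one occurring nowhere in the current position. The proportion of letters which are not fresh is always at most $b_m/|K_m|\leq1/b_m$.

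A {\em creature at level $m$} is a tuple $c=(J,a,\Gamma,s,\bar s)$ with the following properties.
\begin{itemize}
\item $J\subseteq\kappa$ is countable, and $\Gamma$ is a set of positions at level $m$ living on $J$.
\item $a\in\Gamma$, and $y\sqsupseteq a$ for all $y\in\Gamma$.
\item $s,\bar s$ are reals with $0\leq s\leq\bar s\leq H_m$, and $|a|\leq2^s$.
\item If $y\in\Gamma$, $|y|<b_m$ and $t\in J$, then $y+(t,u)\in\Gamma$ for all but a proportion of at most $2^s/b_m$ of the letters $u\in K_m$.
\end{itemize}
We call $a$ the {\em root} and $\bar s-s$ the {\em gap} of $c$. Note that $|a|\leq b_m/4$. Put $c'\leq c$ if
\[J'\supseteq J,\quad\{y\res J\colon y\in\Gamma'\}\subseteq\Gamma,\quad s'\geq s,\quad\bar s'\leq\bar s.\]

Suppose that $c,c'$ have the same $s$ and $\bar s$, gap at least $2$, and roots which agree on $J\cap J'$. Their {\em join} is
\[(J\cup J',\ a\cup a',\ \Gamma^+,\ s+2,\ \bar s),\]
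where $a\cup a'$ equals $a$ on $J$ and $a'$ on $J'$, and $\Gamma^+$ consists of all $y\sqsupseteq a\cup a'$ living on $J\cup J'$ with $y\res J\in\Gamma$ and $y\res J'\in\Gamma'$. The proportion of excluded letters is at most $(2\cdot2^s+1)/b_m$. So the join is a creature below both $c$ and $c'$.

In particular, $c$ can be {\em padded} to any countable $J^+\supseteq J$, keeping its root and losing $2$ in the gap. For this, join it with the creature on $J^+\setminus J$ whose root is empty and whose $\Gamma$ contains all fresh extensions.

A {\em condition} $p\in\mathbb S$ is a sequence of creatures
\[p_m=(J^p,a_m^p,\Gamma_m^p,s_m^p,\bar s_m^p),\]
defined for all large $m$ and with a common $J^p$, such that:
\begin{itemize}
\item for every $i$, the gap of $p_m$ is at least $W_m^i$ for all large $m$;
\item the sets $A_t^p$, $t\in J^p$, form a tree-like family, where $A_t^p$ is the set of letters occurring in the words $a_m^p(t)$.
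\end{itemize}
Put $q\leq p$ if $q_m\leq p_m$ for all large $m$. The weakest condition has $J=\emptyset$, $s_m=0$ and $\bar s_m=H_m$.

The requirement on gaps survives halving them or subtracting a constant. We discard without comment the finitely many levels at which an operation is undefined. Since only fresh letters are appended, any sequence $q$ with $q_m\leq p_m$ for large $m$ satisfies
\begin{equation}\label{eq:frozen}
A_t^q\cap A_{t'}^q=^*A_t^p\cap A_{t'}^p\qquad(t\neq t'\mbox{ in }J^p).
\end{equation}
Permutations of $\kappa$ act naturally on plans, conditions and Baire sets.

\begin{lemma}\label{l:closed}
\begin{enumerate}
\item Every decreasing sequence $p^0\geq p^1\geq\ldots$ in $\mathbb S$ has a lower bound.
\item Suppose that a permutation $\pi$ of $\kappa$ either fixes each given element of $J^r$ or sends it outside $J^r$. Then the levelwise join of $r$ and $\pi r$ is a condition below both.
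\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) Choose $\ell_0<\ell_1<\ldots$ so that, for $m\geq\ell_i$, the creature $p^i_m$ is below $p^0_m,\ldots,p^{i-1}_m$ and has gap at least $W_m^i+2$. For $\ell_i\leq m<\ell_{i+1}$, let $q_m$ be $p^i_m$ padded to $\bigcup_iJ^{p^i}$. Any three indices lie in one $J^{p^i}$, so (\ref{eq:frozen}) shows that $q$ is tree-like. It is the required lower bound.

2) The set $J^r\cap\pi J^r$ consists of fixed points of $\pi$, so the roots agree there. Up to finite sets, the sets $A_t$ of the join are those of $r$, some of them repeated. They are therefore tree-like.
\end{IEEEproof}

\subsection*{Stability of measures}

A {\em root plan} of $p$ is a plan equal to $a_m^p$ for all large $m$. A plan $x$ {\em obeys $p$ from $\ell$} if, for all $m\geq\ell$, the creature $p_m$ is defined and $x_m\res J^p\in\Gamma_m^p$. The next lemma lets a condition guarantee that future planting will hardly change the measure of a given set.

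\begin{lemma}\label{l:stable}
Let $a$ be a root plan of $p$, and let $U$ be a Baire set depending on $J^p$. There is $q\leq p$, with the same $J$ and the same roots, such that for all large $\ell$ and all plans $x$ obeying $q$ from $\ell$,
\[|\rho_x(U)-\rho_{x|_\ell a}(U)|\leq3\delta_\ell.\]
\end{lemma}

\begin{IEEEproof}
We work in $Y^J$, where $J=J^p$, and may assume that all plans live on $J$. For each $\ell$, choose compact sets $D_\ell\subseteq U$ and $D'_\ell\subseteq Y^J\setminus U$ whose union has $\rho_{a^{\geq\ell}}$-measure at least $1-\delta_\ell/w_\ell$.

Fix a large $m$. For a compact set $D$ and a position $y$ at level $m$, let $\varphi_y^D(v)$ be the probability of $D$ when the levels below $m$ are fixed to be $v$, level $m$ is generated from $y$, and the higher levels are generated from $a$. Regard $\varphi_y^D$ as an element of $L^2(\lambda_m)$, where $\lambda_m$ is the law of the levels below $m$ under the empty plan. Put $\theta_m=\delta_m/(w_mb_m)$. Let $\Gamma_m^q$ consist of those $y\in\Gamma_m^p$ for which
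\[\|\varphi_y^D-\varphi_{a_m}^D\|\leq(|y|-|a_m|)\,\theta_m\]
for each of the $2(m+1)$ sets $D=D_\ell,D_\ell'$ with $\ell\leq m$.

We check that this gives a creature. Let $y\in\Gamma_m^q$, $|y|<b_m$ and $t\in J$. Let $\xi_1,\ldots,\xi_N$ be the random letters completing $y(t)$, so that $N\geq N_m/2$. Conditioning on these letters in the definition of $\varphi_y^D$ gives a random element $\Phi$ of the unit ball of $L^2(\lambda_m)$, with mean $\varphi_y^D$. A multiset does not remember the order of its letters, so for every $i$,
\[{\mathbb E}(\Phi\mid\xi_i)=\varphi^D_{y+(t,\xi_i)}.\]
The variables ${\mathbb E}(\Phi\mid\xi_i)-{\mathbb E}\Phi$ are the projections of $\Phi$ onto $N$ mutually orthogonal subspaces. By Bessel's inequality, for a uniform letter $u$,
\[{\mathbb E}_u\|\varphi^D_{y+(t,u)}-\varphi_y^D\|^2\leq2/N_m.\]
So the proportion of letters for which this norm exceeds $\theta_m$ for one of our sets $D$ is at most $4(m+1)/(N_m\theta_m^2)=1/b_m$. Thus $\Gamma_m^q$ defines a creature with $s_m^q=s_m^p+1$ and $\bar s_m^q=\bar s_m^p$, and $q$ is a condition.

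Now let $x$ obey $q$ from a large $\ell$, and let $D$ be $D_\ell$ or $D_\ell'$. The law of the levels below $m$ under $x$ is at most $w_m\lambda_m$. Hence, for $m\geq\ell$,
\[|\rho_{x|_{m+1}a}(D)-\rho_{x|_ma}(D)|\leq w_mb_m\theta_m=\delta_m.\]
The measures $\rho_{x|_ma}$ converge weakly to $\rho_x$, and $D$ is closed. Therefore
\[\rho_x(D)\geq\limsup_m\rho_{x|_ma}(D)\geq\rho_{x|_\ell a}(D)-2\delta_\ell.\]
By (\ref{eq:dom}), the complement of $D_\ell\cup D_\ell'$ has $\rho_{x|_\ell a}$-measure at most $\delta_\ell$. We obtain $\rho_x(U)\geq\rho_{x|_\ell a}(U)-3\delta_\ell$, and the same inequality for the complement of $U$.
\end{IEEEproof}

Let $U$ depend on $J^p$. Say that $p$ {\em kills} $U$ if $\rho_x(U)=0$ for every plan $x$ obeying $p$ from some level. Say that $p$ {\em supports} $U$ if, for all large $\ell$,
\begin{equation}\label{eq:support}
\begin{gathered}
\rho_x(U)\geq w_\ell^{-2}\mbox{ for every plan }x\mbox{ which}\\
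\mbox{is empty below }\ell\mbox{ and obeys }p\mbox{ from }\ell.
\end{gathered}
\end{equation}
The two properties are mutually exclusive, and both pass to stronger conditions.

\begin{lemma}\label{l:dich}
Let $U$ depend on $J^p$. If $\rho_a(U)>0$ for some root plan $a$ of $p$, then an extension of $p$ supports $U$. Otherwise an extension of $p$ kills $U$.
\end{lemma}

\begin{IEEEproof}
In the first case apply Lemma \ref{l:stable} to $a$ and obtain $q$. For large $\ell$, a plan $x$ which is empty below $\ell$ and obeys $q$ from $\ell$ satisfies, by (\ref{eq:dom}),
\[\rho_x(U)\geq\rho_a(U)/w_\ell-3w_\ell^{-3}\geq w_\ell^{-2}.\]
In the second case apply it to any root plan $a$. All the plans $a^{\geq\ell}$ are root plans. So if $x$ obeys $q$ from some level, then
\[\rho_x(U)\leq w_\ell\,\rho_{x^{\geq\ell}}(U)\leq3w_\ell\delta_\ell\]
for all large $\ell$, and the right side tends to zero.
\end{IEEEproof}

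\subsection*{The forcing $\mathbb B$}

Let $G$ be $\mathbb S$-generic over $V$. By Lemma \ref{l:closed}, the extension $V[G]$ has no new countable sequences of ordinals, hence no new Baire sets or maps. Also, every countable subset of $G$ has a lower bound in $G$.

Let $\mathscr I$ be the family of Baire sets killed by a member of $G$. It is a proper $\sigma$-ideal. By padding and Lemma \ref{l:dich}, a Baire set is {\em positive}, that is, outside $\mathscr I$, exactly when a member of $G$ supports it. Let $\mathbb B$ be the algebra of Baire sets modulo $\mathscr I$.

\begin{lemma}\label{l:ccc}
In $V[G]$, the algebra $\mathbb B$ has the countable chain condition, and hence is complete.
\end{lemma}

\begin{IEEEproof}
Let $p$ force that $\dot{\mathscr D}$ is a family of positive sets such that every positive set has a subset in $\dot{\mathscr D}$. We will find $q\leq p$ and a countable family $\mathscr U$ such that $q$ forces $\mathscr U\subseteq\dot{\mathscr D}$ and $X\setminus\bigcup\mathscr U\in\mathscr I$. This suffices: applied to the positive subsets of the members of a maximal antichain, it shows that the antichain is countable.

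{\em Construction.} We proceed in stages $\ell=\ell_0,\ell_0+1,\ldots$, recording sets as we go. During stage $\ell$ there is a current condition $r$, defined at the levels $m\geq\ell$. Initially $r=p$.

Let $r^-$ be obtained from $r$ by replacing each $\bar s_m$ with $(s_m+\bar s_m)/2$. Ask whether there are a condition $r'$ and a set $U$ depending on $J^{r'}$ such that:
\begin{itemize}
\item[(a)] $r'_m\leq r^-_m$ for all $m\geq\ell$;
\item[(b)] $U$ is disjoint from all sets recorded so far, and $r'$ forces $U\in\dot{\mathscr D}$;
\item[(c)] property (\ref{eq:support}) holds for $r'$, $U$ and the present $\ell$.
\end{itemize}

If so, record $U$. Choose $\ell'\geq\ell$ so that $r'_m$ has gap at least $W_m^\ell$ for all $m\geq\ell'$. The new current condition is $r'$, with $\bar s_m$ reset to $\bar s_m^r$ for $\ell\leq m<\ell'$. It is equivalent to $r'$ in $\mathbb S$, and it is below $r$ at every level. At the reset levels its gap is at least half that of $r$, because $s_m^{r'}\leq(s_m^r+\bar s_m^r)/2$. Now ask the question again.

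If not, put $e_\ell=r^-_\ell$, and begin stage $\ell+1$ with the remaining levels of $r^-$.

{\em Every stage ends.} Consider the plan which is empty below $\ell$ and equals the current roots from $\ell$ on. It obeys from $\ell$ every $r'$ chosen so far during stage $\ell$. By (c), it gives measure at least $w_\ell^{-2}$ to each of the disjoint sets recorded in this stage. So the stage has at most $w_\ell^2$ positive answers. In particular, at most $(m+1)(w_m^2+1)=\log_2W_m$ questions are asked up to the end of stage $m$.

{\em The limit is a condition.} Fix $i\geq\ell_0$. At the start of stage $i$, the gap at level $m$ is at least $W_m^i$ for all large $m$. Every later question replaces a gap $g$ at level $m$ by one of size at least $\min(g/2,W_m^i)$. Hence $e_m$ has gap at least $W_m^{i-1}$ for all large $m$.

Let $q_m$ be $e_m$ padded to the union of all the sets $J^r$ that occurred. For each current condition $r$ we have $q_m\leq r_m$ for large $m$, so $q$ is tree-like by (\ref{eq:frozen}). Thus $q$ is a condition below all the current conditions. It forces that the family $\mathscr U$ of recorded sets is contained in $\dot{\mathscr D}$.

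{\em The remainder is null.} Otherwise there are $r'\leq q$ and $U\subseteq X\setminus\bigcup\mathscr U$ such that $r'$ supports $U$ and forces $U\in\dot{\mathscr D}$. For large $\ell$, property (\ref{eq:support}) holds, and $r'_m\leq q_m\leq e_m$ for all $m\geq\ell$. Each of these $e_m$ is below $r_m^-$, where $r^-$ is the last halved condition of stage $\ell$. So $r'$ and $U$ satisfy (a)--(c) for the last question of that stage, which was answered negatively. This is a contradiction.
\end{IEEEproof}

Let $G'$ be $\mathbb B$-generic over $V[G]$. Our model is $V[G][G']$. Baire sets and maps from $V$ are reinterpreted there through their codes.

The clopen sets whose classes lie in $G'$ determine a point $F=(F_t)_{t<\kappa}$. The quotient map onto $\mathbb B$ preserves countable unions. So, by induction on Borel rank, $F\in U$ if and only if $[U]\in G'$.

Given a $\mathbb B$-name for an element of $2^\omega$, Lemma \ref{l:ccc} lets us choose Baire sets representing the Boolean values of its digits. Using a Borel embedding into $2^\omega$, we obtain the following for every Polish space coded in $V$.

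\smallskip
\noindent $(*)$ {\em Every $\mathbb B$-name for a point of the space is forced to equal $g(F)$, for some Baire map $g$ from $V$.}
\smallskip

\begin{lemma}\label{l:generic}
In $V[G][G']$, the class $\mathscr C=\{C_{F_t}\colon t<\kappa\}$ has VC dimension at most one.
\end{lemma}

\begin{IEEEproof}
Fix three distinct indices, and let $U$ be the Baire set of points of $X$ which violate tree-likeness at this triple. Let $p$ be any condition with the three indices in $J^p$, and let $a$ be any root plan of $p$.

Under $\rho_a$, the probability that a random letter in one of the three words of level $m$ also occurs in another of them is at most $6N_m^2/|K_m|$. These bounds are summable. By the Borel--Cantelli lemma, almost surely $\bar F_t\cap\bar F_{t'}=^*A_t^p\cap A_{t'}^p$ for each pair from the triple. So $\rho_a(U)=0$.

By Lemma \ref{l:dich}, the conditions killing $U$ are dense. Hence the generic family $(\bar F_t)$ is tree-like, and Lemma \ref{l:vc} applies.
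\end{IEEEproof}

\subsection*{Proof of Theorem \ref{th:main}}

We claim that in $V[G][G']$, for every list rule, there is $t<\kappa$ with the following property. For all $n$ and $\gamma$ there is $j$ such that the set (\ref{eq:success}), with $C=C_{F_t}$ and $\mu=\mu^j_{F_t}$, has inner measure at most $\gamma$.

Suppose that $\dot{\mathcal L}$ is a name for a list rule, and that some condition of $\mathbb S*\dot{\mathbb B}$ forces the claim to fail for it. Fix also a name for a choice of coded majorants of its outputs. Call a labelled sample $S$ {\em $(t,j,\gamma)$-successful} if (\ref{eq:adv}) holds, with $f=F_t$, for some $h\in\mathcal L(S)$.

By Remark \ref{r:major} and inner regularity, our condition forces the following. For every $t$ there are $n$ and a rational $\gamma\in(0,\frac12)$ such that, for every $j$, some compact set of $(t,j,\gamma)$-successful $n$-samples has $(P^j_{F_t})^{\otimes n}$-measure greater than $\gamma$.

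We derive a contradiction in $V$. The pairs $(p,B)$, where $p$ supports the Baire set $B$, represent a dense subset of $\mathbb S*\dot{\mathbb B}$.

\smallskip
{\em Step 1: a condition for each concept.} Fix $t<\kappa$. Choose $(p,B_t)$ below our condition which decides such $n$ and $\gamma$, as well as $k=k_n$. Fix $\ell$ such that $p$ is defined from $\ell$ on and (\ref{eq:support}) holds for $p$ and $B_t$. Put $\beta=w_\ell^{-2}$. Choose $j$ so that
\begin{equation}\label{eq:j}
n\leq b_j/4,\qquad\epsilon_j<\beta\gamma^3/k.
\end{equation}

By $(*)$, there are $p^t\leq p$, with $t\in J_t:=J^{p^t}$, and a Baire map $E_t$ depending on $J_t$, whose values are compact sets of labelled $n$-samples, with the following property. The condition $(p^t,B_t)$ forces that all members of $E_t(F)$ are $(t,j,\gamma)$-successful and that
\begin{equation}\label{eq:large}
(P^j_{F_t})^{\otimes n}(E_t(F))>\gamma.
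\end{equation}
On the Baire set where (\ref{eq:large}) fails, redefine $E_t$ to be the whole sample space. This does not affect what $(p^t,B_t)$ forces, and now (\ref{eq:large}) holds at every point of $X$.

Let $a$ be the plan which is empty below $\ell$, follows the roots of $p$ up to a sufficiently high level, and follows those of $p^t$ afterwards. It is a root plan of $p^t$ living on $J_t$, with $|a_m|\leq b_m/4$. It obeys $p$ from $\ell$, so $\rho_a(B_t)\geq\beta$.

By CH, these data have only $\aleph_1$ isomorphism types. The $\Delta$-system lemma therefore gives a set $T\subseteq\kappa$ of size $\aleph_2$ such that:
\begin{itemize}
\item the numbers $n,\gamma,k,\beta,j$ are the same for all $t\in T$;
\item the sets $J_t$, $t\in T$, intersect pairwise in a fixed set $R$;
\item for $t,t'\in T$, the order isomorphism from $J_t$ to $J_{t'}$ fixes $R$ pointwise and carries $t,p^t,B_t,E_t$ to $t',p^{t'},B_{t'},E_{t'}$.
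\end{itemize}
In particular, $T\cap R=\emptyset$. Fix one $t\in T$, with its plan $a$.

\smallskip
{\em Step 2: planting a sample.} For a labelled $n$-sample $S$, put
\[U_S=\{F\in B_t\colon S\in E_t(F)\}.\]
By (\ref{eq:large}), the event $F\in U_S$ has probability at least $\beta\gamma$ under the first law of Lemma \ref{l:plant}. That lemma and (\ref{eq:j}) give
\[\int\rho_{a^S}(U_S)\,dQ(S)>\beta\gamma/2.\]

Let $\Gamma_m,s_m,\bar s_m$ be those of $p^t$. For large $m$, the position $a_m^S$ is obtained from the root by appending at most $n$ independent uniform letters. So
\[Q\{S\colon a_m^S\notin\Gamma_m\}\leq n2^{s_m}/b_m\leq n2^{s_m-\bar s_m},\]
and these bounds are summable. We can therefore fix a sample $S$ in $V$ such that $\rho_{a^S}(U_S)>\beta\gamma/2$ and $a_m^S\in\Gamma_m$ for all large $m$.

The creatures
\[(J_t,\ a_m^S,\ \{y\in\Gamma_m\colon y\sqsupseteq a_m^S\},\ s_m+n,\ \bar s_m)\]
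form a condition below $p^t$, which is tree-like by (\ref{eq:frozen}). Apply Lemma \ref{l:stable} to this condition, its root plan $a^S$ and the set $U_S$. Call the result $q$.

\smallskip
{\em Step 3: reading the learner's answer.} By $(*)$, there are $r\leq q$ and Baire maps $F\mapsto h_i^F$, $1\leq i\leq k$, into the space of codes, depending on $J^r$, with the following property. The condition $(r,X)$ forces that $h_i^F$ is the majorant of the $i$-th member of $\dot{\mathcal L}(S)$, whenever that member exists.

For a large $\ell'$, let $x$ follow $a^S$ below $\ell'$ and the roots of $r$ from $\ell'$ on. Then $x$ obeys $q$ from $\ell'$, and $x|_{\ell'}a^S=a^S$. Taking $\ell'$ large enough, we get from Lemma \ref{l:stable}
\begin{equation}\label{eq:x}
\rho_x(U_S)>\beta\gamma/4.
\end{equation}
The plan $x$ lives on $J^r$, and $|x_m|\leq b_m/2$ for all $m$.

\smallskip
{\em Step 4: a concept independent of the answer.} Since $J^r$ is countable, there is $t'\in T$ with $(J_{t'}\setminus R)\cap J^r=\emptyset$. Let $\pi$ exchange $J_t\setminus R$ and $J_{t'}\setminus R$ by the order isomorphism, and fix everything else.

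By Lemma \ref{l:closed}, the join $r^+$ of $r$ and $\pi r$ is a condition. It is below $r$ and below $\pi p^t=p^{t'}$. The levelwise union $x^+=x\cup\pi x$ is a root plan of $r^+$. Consider
\[U'=\pi U_S=\{F\in B_{t'}\colon S\in E_{t'}(F)\}.\]
This set depends on $\pi J^r$, where $x^+$ agrees with $\pi x$. So $\rho_{x^+}(U')>\beta\gamma/4$ by (\ref{eq:x}).

Let $Z$ be the Baire set of those $F$ for which
\[\nu^j_{F_{t'}}(h_i^F)-\nu(h_i^F)>2\gamma\quad\mbox{for some }i\leq k.\]
Since $t'\notin J^r$, the coordinate $F_{t'}$ is independent of the functions $h_i^F$ under $\rho_{x^+}$. Lemma \ref{l:blind}, Chebyshev's inequality and (\ref{eq:j}) give
\[\rho_{x^+}(Z)\leq\frac{k\epsilon_j}{4\gamma^2}<\frac{\beta\gamma}4.\]
Hence $\rho_{x^+}(U'\setminus Z)>0$. By Lemma \ref{l:dich}, some $r^*\leq r^+$ supports $U'\setminus Z$.

The condition $(r^*,U'\setminus Z)$ extends $(p^{t'},B_{t'})$ and forces $S\in E_{t'}(F)$. So it forces that $\dot{\mathcal L}(S)$ has $k$ members and that $S$ is $(t',j,\gamma)$-successful. It also extends $(r,X)$ and forces $F\notin Z$, which says that $S$ is not $(t',j,\gamma)$-successful. This contradiction proves the claim.

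\smallskip
By the claim, $\mathscr C$ has more than one member. So its VC dimension is exactly one, by Lemma \ref{l:generic}. There are $\kappa$ Baire maps into $2^\omega$ in $V$, so $(*)$ gives $2^{\aleph_0}\leq\aleph_2$ in the extension. Finally, CH fails there, since under CH the class $\mathscr C$ would be PAC learnable by \cite{pestov}. \hfill$\blacksquare$

\section{Conclusion}

Without an assumption on the class or on the underlying set theory, a bound on the VC dimension gives no distribution-free guarantee of learning, however weak. Under Martin's Axiom, every class of Borel sets of dimension one is properly PAC learnable. In our model, one such class resists even weak learning by lists of arbitrary hypotheses, with a sample size depending on the target. In particular, no bounded amount of advice about the target can replace the measurability hypothesis of Theorem \ref{th:fund}.

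Our class is shaped like a tree, whereas that of Durst and Dudley is a chain. We do not know whether Theorem \ref{th:main} can hold for a chain of Borel sets, or for a class of closed sets. Nor do we know whether a stronger combinatorial assumption, such as finite Littlestone dimension, implies learnability by list rules in ZFC.

\end{document}
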